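\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{The sharp error bound for the gap function of Nash-Cournot models with logarithmic concave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far an $\epsilon$-equilibrium point of a Nash-Cournot model with affine price and box constraints can lie from the exact equilibria. Here $\epsilon$ is measured by the gap function that Muu and Quy use as a stopping criterion. Suppose that $n\ge2$ firms have the concave costs $a_it+\ln(1+\gamma_it)$ and that any number of further firms have affine costs. We prove that the distance is $O(\epsilon^{1/\kappa_n})$ with $\kappa_n=4\lceil n/2\rceil+2$, the constant depending on the model. For every such $n$ we construct a model in which this exponent cannot be improved. When the $n$ marginal costs are rational functions of bounded degree, the same estimate holds with $\kappa_n$ replaced by $O(n^2)$. By contrast, general bounds for polynomial problems are exponential in the dimension, and a Bertrand model with $n+1$ such costs can require $2^n$. The extremal model also yields worst-case lower bounds for piecewise linear approximation of the costs, and for methods with sufficient decrease applied to gap functions that depend smoothly on the data.
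\end{abstract}

\section{Introduction}
In a Nash-Cournot model with affine price, each of $N$ firms chooses an output $x_i\in D_i=[l_i,u_i]$, where $0\le l_i<u_i$, and earns
\[
f_i(x)=p(x)x_i-h_i(x_i),\qquad p(x):=\alpha-\beta\sum_{j=1}^Nx_j\qquad(\alpha,\beta>0).
\]
The costs $h_{n+1},\dots,h_N$ are affine, while $h_1,\dots,h_n$ may be concave. Put $D=D_1\times\dots\times D_N$, and when firm $i$ is under discussion let $x[y]$ be $x$ with its $i$th coordinate replaced by $y$. The gap function of Nikaido and Isoda \cite{NI} is
\[
g(x):=\sum_{i=1}^N\Big(\max_{y\in D_i}f_i(x[y])-f_i(x)\Big).
\]
Its zero set $E$ is the set of equilibrium points. For continuous costs $E$ is nonempty, because it contains the minimizers of the potential $\frac\beta2\big((\sum x_i)^2+\sum x_i^2\big)-\alpha\sum x_i+\sum h_i(x_i)$; see \cite{MS}.

Piecewise linear concave costs were treated in \cite{MHQ}, and stationary points for nonconvex costs in \cite{QM}. Muu and Quy \cite{MQ} replace concave costs by their convex envelopes on smaller and smaller boxes, and stop at an \emph{$\epsilon$-equilibrium point}, that is, when $g(x)\le\epsilon$. Their experiments use the costs
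\begin{equation}\label{log}
h_i(t)=a_it+\ln(1+\gamma_it),\qquad a_i\ge0,\ \gamma_i>0\qquad(i\le n).
\end{equation}
We call these models \emph{logarithmic}. The convergence theorem of \cite{MQ} concerns cluster points and does not estimate the distance from the output to $E$. That paper ends by asking for a differentiable gap function on which descent methods or the DC algorithm (DCA) would be efficient.

What the stopping rule guarantees about distance is expressed by an error bound
\begin{equation}\label{eb}
\dist(x,E)^\kappa\le C\,g(x)\qquad\forall x\in D.
\end{equation}
We call $\kappa$ \emph{admissible} for a model if \eqref{eb} holds for some $C$. For strongly monotone variational inequalities, gap functions satisfy such bounds with $\kappa=2$ \cite{FP}, but concave costs can destroy monotonicity. Without monotonicity, explicit exponents are known for polynomial data. Li, Mordukhovich, Nghia and Pham \cite{LMNP} give them for supremum functions, and Dinh and Pham \cite{DP} for regularized gap functions. These exponents are exponential in the number of variables, and for general polynomial systems this is unavoidable \cite{Ko}. We know of no earlier subexponential exponent for the models studied here.

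In this paper we prove that, for $N\ge n\ge2$, the least exponent admissible for all logarithmic models is exactly
\[
\kappa_n:=4\lceil n/2\rceil+2 .
\]
In particular it does not depend on $N$. For $n=40$, the largest number of concave costs handled by the global algorithm in \cite{MQ}, the worst-case distance has order $\epsilon^{1/82}$. For rational marginal costs of bounded degree, which include polynomial costs, we obtain an exponent $O(n^2)$. The Bertrand model, which \cite{MQ} writes as a mixed variational inequality of the same kind, admits no polynomial exponent. Finally, we show that the value $\kappa_n$ cannot be lowered by choosing another gap function that depends smoothly on the cost coefficients. On any such function, a method with sufficient decrease needs $\Omega(\delta^{-2n})$ steps, from the worst starting point, to come within $\delta$ of $E$.

Three of our tools are borrowed. Describing each firm's output as a function of the aggregate is the backward reply method; see Novshek \cite{No}. The sharp upper bound uses Laguerre's rule of signs \cite[Part V]{PS}. The quadratic bound adapts the Wronskian method, which Kayal and Saha \cite{KS} applied to sums of square roots of polynomials; see also \cite{GJ,BKLNZ}. We need it for sums of inverses of rational functions, including at their branch points.

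Section 2 reduces \eqref{eb} to a question in one variable. Section 3 treats logarithmic costs, and Section 4 treats rational marginal costs and the Bertrand model. The consequences for algorithms are in Section 5.

\section{The Gap Function near an Equilibrium Point}
Put $\phi_i(t):=\beta t+h_i'(t)$, so that $\partial f_i/\partial x_i=p(x)-\phi_i(x_i)$. We say that a model is \emph{rational of degree $d\ge1$} if each $\phi_i$ is a quotient of real polynomials of degree at most $d$, without poles on $D_i$. This covers polynomial costs of degree at most $d+1$, and it covers \eqref{log} with $d=2$. In this section the model is rational of degree $d$; concavity is not needed. Throughout, $c$ and $C$ denote positive constants that depend on the model and may change from line to line.

The first-order condition of firm $i$ is $(x_i,p(x))\in\Gamma_i$, where
\[
\Gamma_i:=\{(t,p)\in D_i\times\mathbb R:\ (\phi_i(t)-p)(y-t)\ge0\ \ \forall y\in D_i\}.
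\]
This set consists of the graph of $\phi_i$ and one half-line at each endpoint of $D_i$.

\begin{lemma}\label{res}
For every $x\in D$ and every $i$ there is $(t_i,p_i)\in\Gamma_i$ with
\[
|t_i-x_i|\le\sqrt{g(x)},\qquad |p_i-p(x)|\le(\beta+2)\sqrt{g(x)}.
\]
\end{lemma}
\begin{proof}
Let $t_i$ maximize $f_i(x[y])-(y-x_i)^2$ over $y\in D_i$. Comparison with $y=x_i$ gives $(t_i-x_i)^2\le g(x)$. The optimality condition says that $(t_i,p_i)\in\Gamma_i$ for $p_i=p(x)-(\beta+2)(t_i-x_i)$.
\end{proof}

Fix $x^*\in E$, put $p^*=p(x^*)$, and write $s=|p-p^*|$. Near $(x_i^*,p^*)$, the part of $\Gamma_i$ in which $p$ lies strictly on a given side of $p^*$ is a finite, possibly empty, union of graphs $t=\xi_i(p)$. Each $\xi_i$ is either the constant $x_i^*$ or the inverse of $\phi_i$ on one side of $x_i^*$. In the first case put $\nu_i=1$. In the second let $\nu_i\le d$ be the order of the zero of $\phi_i-p^*$ at $x_i^*$. Then $\xi_i-x_i^*$ is a convergent power series in $s^{1/\nu_i}$ whose linear term is nonzero.

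A \emph{branch at $x^*$} is a choice $\xi=(\xi_1,\dots,\xi_N)$ of such functions, all on the same side of $p^*$. Its \emph{index} is $\nu=\max_i\nu_i\le d$. For small $s$,
\begin{equation}\label{pui}
\|\xi(p)-x^*\|\le Cs^{1/\nu},\qquad\|\xi'(p)\|\le Cs^{1/\nu-1}.
\end{equation}
The \emph{excess} of the branch is
\[
F(p):=p-\alpha+\beta\sum_{i=1}^N\xi_i(p).
\]
It is a convergent fractional power series in $s$ without constant term. Its leading exponent $k$ is the \emph{order} of the branch, with $k=\infty$ if $F\equiv0$.

\begin{lemma}\label{red}
Let $\kappa\ge2d$. Suppose that every branch at every point of $E$ satisfies
\[
\kappa\ge2\big(\nu(k+1)-1\big)\quad\text{if }k<\infty,\qquad\kappa\ge2d^2(d+1)\quad\text{if }k=\infty.
\]
Then $\kappa$ is admissible.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of points $x\in D\setminus E$ with $g(x)/\dist(x,E)^\kappa\to0$. We omit its index and pass to subsequences freely. Since $g$ is Lipschitz and $D$ is compact, we may assume $x\to x^*\in E$. Put $\rho=\sqrt{g(x)}$, $p=p(x)$ and $s=|p-p^*|$, and take $(t_i,p_i)$ from Lemma \ref{res}. We obtain a contradiction by showing that $\dist(x,E)^{\kappa/2}\le C\rho$.

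\smallskip
\emph{Case 1: $s\le2(\beta+2)\rho$.} Let $J$ be the set of firms with $\phi_i\equiv p^*$. For $i\notin J$, eventually either $t_i=x_i^*$ or $t_i$ is interior to $D_i$. In the latter case $|\phi_i(t_i)-p^*|=|p_i-p^*|\le C\rho$. Since $\phi_i-p^*$ vanishes to order at most $d$, in both cases $|x_i-x_i^*|\le C\rho^{1/d}$. The total outputs at $x$ and $x^*$ differ by $s/\beta$, so also $|\sum_{i\in J}(x_i-x_i^*)|\le C\rho^{1/d}$.

Replace $x_i$ by $x_i^*$ for $i\notin J$, and move some coordinates in $J$ towards those of $x^*$ until the total output equals that of $x^*$. This gives $x'\in D$ with $\|x-x'\|\le C\rho^{1/d}$. A firm outside $J$ has the same output and faces the same rival total at $x'$ as at $x^*$. A firm in $J$ has zero marginal profit at $x'$, and its profit has second derivative $-\beta$. Hence $x'\in E$ and $\dist(x,E)^d\le C\rho$.

\smallskip
\emph{Case 2: $s>2(\beta+2)\rho$.} Now $|p_i-p|\le s/2$ for all $i$, so we may assume that $t_i=\xi_i(p_i)$ for one fixed branch $\xi$. By \eqref{pui} and the mean value theorem,
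\begin{equation}\label{near}
\|x-\xi(p)\|\le C\rho\,s^{1/\nu-1}\le C\rho^{1/\nu},\qquad\|x-x^*\|\le Cs^{1/\nu}.
\end{equation}
Moreover $F(p)=\beta\sum_i(\xi_i(p)-x_i)$. If $k<\infty$, it follows that $s^k\le C\rho s^{1/\nu-1}$. Therefore $\|x-x^*\|^{\nu(k+1)-1}\le C\rho$, as required.

Let $k=\infty$. Then $\xi(p)$ satisfies the first-order conditions of all firms. If $\xi(p)\in E$ along a subsequence, \eqref{near} gives $\dist(x,E)^d\le C\rho$. Otherwise we may assume that one fixed firm $i$ is not playing a best reply at $\xi(p)$. Put
\[
\psi(y):=-f_i(x^*[y]),\qquad\pi:=p-p^*+\beta(\xi_i(p)-x_i^*).
\]
Then $x_i^*$ minimizes $\psi$ on $D_i$, and $-f_i(\xi(p)[y])=\psi(y)-\pi y$. The last function has the stationary point $\xi_i(p)$, which is not a minimizer. Consequently $\psi'(y)=\phi_i(y)+\beta y+\text{const}$ is nonconstant. It is rational of degree at most $d+1$. If $\xi_i$ is constant, then $|\pi|=s$. If not, then $\pi=\psi'(\xi_i(p))-\psi'(x_i^*)$ and $|\xi_i(p)-x_i^*|\ge cs$. In both cases $|\pi|\ge cs^{d+1}$.

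There is a fixed neighbourhood $U$ of $x_i^*$ in $D_i$ on which $\xi_i(p)$ eventually minimizes $\psi(y)-\pi y$. Indeed, if $\psi'(x_i^*)\ne0$, then $\xi_i(p)=x_i^*$ is an endpoint, and the function increases away from it when $\pi$ is small. If $\psi'(x_i^*)=0$, the leading Taylor term at the minimizer $x_i^*$ shows that $\psi$ is convex on a neighbourhood of $x_i^*$ in $D_i$.

Thus the global minimizers $\bar y$ of $\psi(y)-\pi y$ lie outside $U$. We may assume that they converge to a minimizer $y^*\ne x_i^*$ of $\psi$. Since $\pi(\bar y-x_i^*)\ge\psi(\bar y)-\psi(x_i^*)\ge0$, eventually $\pi(y^*-\xi_i(p))\ge c|\pi|$. Hence
\[
g(\xi(p))\ge\psi(\xi_i(p))-\psi(y^*)+\pi(y^*-\xi_i(p))\ge cs^{d+1}.
\]
On the other hand, \eqref{near} gives $g(\xi(p))\le\rho^2+C\rho^{1/d}$ and $\|x-x^*\|^d\le Cs$. Together these yield $\|x-x^*\|^{d^2(d+1)}\le C\rho$.
\end{proof}

\section{The Sharp Error Bound for Logarithmic Costs}
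Rescaling all outputs by $\sqrt\beta$ preserves the form \eqref{log}, so we assume $\beta=1$. For $i\le n$ we then have
\[
\phi_i(t)=c_i+\frac{(z-1)^2}{z},\qquad z:=t+\frac1{\gamma_i},\quad c_i:=a_i+2-\frac1{\gamma_i}.
\]
The solutions $z>0$ of $\phi_i=p$ are
\begin{equation}\label{inv}
z=1+\frac\tau2\pm\sigma(\tau),\qquad\tau:=p-c_i\ge0,\quad\sigma(\tau):=\frac12\sqrt{\tau(\tau+4)}.
\end{equation}
Note that $\sigma'(\tau)=\frac12(\tau+2)(\tau(\tau+4))^{-1/2}$ and $\sigma''(\tau)=-2(\tau(\tau+4))^{-3/2}$.

\subsection{The Upper Bound}
The square roots in \eqref{inv} are translates of one function, and their coefficients are $\pm1$. The next lemma uses both facts.

\begin{lemma}\label{lag}
Let $m\ge0$, $0<\tau_1\le\dots\le\tau_m$, $\varepsilon_j\in\{-1,1\}$, $A\in\mathbb R$ and $L>0$. Then
\[
H(s):=A+Ls+\sum_{j=1}^m\varepsilon_j\sigma(\tau_j+s)
\]
vanishes at $s=0$ to order at most $\lfloor(m+3)/2\rfloor$.
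\end{lemma}
\begin{proof}
Put $T(\lambda)=\sum_j\varepsilon_je^{-\tau_j\lambda}$. If $T\equiv0$, the square roots cancel and the order is at most one. Assume $T\not\equiv0$, so that $m\ge1$.

Both $\tau^{-3/2}$ and $(\tau+4)^{-3/2}$ are Laplace transforms of positive functions. By convolution, $-\sigma''(\tau)=\int_0^\infty e^{-\tau\lambda}w(\lambda)\,d\lambda$ with $w>0$. Hence
\[
H^{(q+2)}(0)=(-1)^{q+1}\int_0^\infty\lambda^qT(\lambda)w(\lambda)\,d\lambda\qquad(q\ge0).
\]
If $H$ vanishes to order at least $k\ge3$, then $Tw$ is orthogonal to all polynomials of degree at most $k-3$. So $T$ changes sign at least $k-2$ times on $(0,\infty)$, since otherwise the polynomial with simple roots at its sign changes would give a nonzero integral.

Next write $T(\lambda)=\lambda\int_0^\infty S(t)e^{-\lambda t}\,dt$ with $S(t)=\sum_{\tau_j\le t}\varepsilon_j$. Laguerre's rule says that this integral has at most as many positive zeros as $S$ has sign changes. To recall the proof, let $S$ change sign at $t_0$, multiply the integral by $e^{\lambda t_0}$, and differentiate. This replaces $S$ by $(t_0-t)S$, which removes one sign change and, by Rolle's theorem, at most one zero. The rule follows by induction.

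The partial sums of a sequence of signs need at least $2v+1$ terms to change sign $v$ times. Therefore $2(k-2)+1\le m$.
\end{proof}

\begin{theorem}\label{upper}
In every logarithmic model with $N\ge n\ge2$, the set $E$ is finite and $\kappa_n$ is admissible.
\end{theorem}
\begin{proof}
Take a branch at $x^*\in E$, and let $I$ be the set of $i\le n$ for which $\xi_i$ is nonconstant. The function $\xi_i$ of a firm with affine cost is affine with slope $0$ or $1$. So by \eqref{inv},
\[
F(p)=A+Lp+\sum_{i\in I}\varepsilon_i\sigma(p-c_i),\qquad L\ge1,\quad\varepsilon_i=\pm1,\quad c_i\le p^*.
\]
Call $i\in I$ \emph{critical} if $c_i=p^*$. These are the firms with $\nu_i=2$. There are three possibilities.
\begin{itemize}
\item No firm is critical. Then $\nu=1$, and Lemma \ref{lag} gives $2(\nu(k+1)-1)=2k\le n+3$.
\item The signs of the critical firms have a nonzero sum. Then $\nu=2$ and $k=1/2$, so $2(\nu(k+1)-1)=4$.
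\item There are critical firms and their signs sum to zero. Then there are at least two of them, and their square roots cancel. Lemma \ref{lag} with $m\le n-2$ gives $k\le\lceil n/2\rceil$, so $2(\nu(k+1)-1)=4k+2\le\kappa_n$.
\end{itemize}
All three values are at most $\kappa_n$, and $\kappa_n\ge4=2d$. Lemma \ref{red} shows that $\kappa_n$ is admissible.

Suppose that distinct equilibria converge to $x^*$. Each $\Gamma_i$ has finitely many points with $p=p^*$, so only finitely many of these equilibria have price $p^*$. Infinitely many therefore lie on one branch, and their prices are zeros of its excess. This is impossible because $k<\infty$. The compact set $E$ is thus discrete, hence finite.
\end{proof}

\subsection{An Extremal Model}
We first show that Lemma \ref{lag} is attained with the slope that the market imposes. Pairs of nearly equal firms with opposite signs will cancel the higher derivatives of one further firm.

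\begin{lemma}\label{dip}
Let $k\ge2$ and $r=k-2$. There are $\tau_0,\tau_1^\pm,\dots,\tau_r^\pm\in(0,\frac1{12})$ such that
\[
H(s):=\big(k+\tfrac12\big)s-\sigma(\tau_0+s)+\sum_{j=1}^r\big(\sigma(\tau_j^++s)-\sigma(\tau_j^-+s)\big)
\]
satisfies $H(s)-H(0)=O(s^k)$.
\end{lemma}
\begin{proof}
On $(0,\frac1{12})$ the function $\sigma'$ decreases from $+\infty$ to $\frac{25}{14}$. So $\sigma'(\bar\tau)=k+\frac12$ for some $\bar\tau$ in this interval. If $r=0$, take $\tau_0=\bar\tau$.

For $r\ge1$ and small $\eta>0$, put $\tau_j^-=\eta^2j$ and $\tau_j^+=\eta^2(j+\eta^3\theta_j)$, with $\theta\in\mathbb R^r$ to be chosen. We have $\sigma(\eta^2u)=\eta\,\omega(u,\eta)$, where $\omega(u,\eta)=\sqrt{u(1+\eta^2u/4)}$ is analytic for $u>0$ and real $\eta$. The $q$th derivative at $s=0$ of the sum over $j$ is therefore $\eta^{4-2q}P_q(\theta,\eta)$, where
\[
P_q(\theta,\eta):=\sum_{j=1}^r\theta_j\int_0^1\partial_u^{q+1}\omega(j+v\eta^3\theta_j,\eta)\,dv .
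\]
The conditions $H'(0)=\dots=H^{(k-1)}(0)=0$ become
\begin{equation}\label{sys}
\sigma'(\tau_0)=k+\tfrac12+\eta^2P_1(\theta,\eta),\qquad
P_q(\theta,\eta)=\eta^{2q-4}\sigma^{(q)}(\tau_0)\quad(2\le q\le r+1).
\end{equation}
This system extends analytically to $\eta=0$. There $P_q(\theta,0)$ is a nonzero constant times $\sum_jj^{-q-1/2}\theta_j$. The $r\times r$ matrix $(j^{-q-1/2})$, $2\le q\le r+1$, is a scaled Vandermonde matrix and is invertible. So at $\eta=0$ the system has a solution with $\tau_0=\bar\tau$. Its Jacobian in $(\tau_0,\theta)$ is block triangular, and it is invertible because $\sigma''(\bar\tau)\ne0$. The implicit function theorem gives nearby solutions of \eqref{sys} for small $\eta>0$. For these, $\tau_0$ and all $\tau_j^\pm$ lie in $(0,\frac1{12})$.
\end{proof}

Let $E_b$ denote the equilibrium set after $a_1$ is replaced by $a_1+b$.

\begin{theorem}\label{lower}
For all $N\ge n\ge2$ there is a logarithmic model with $\beta=1$, $\gamma_i=\frac43$ and $D=[0,1]^N$ that has the following properties. Each profit is strongly concave in the firm's own output. For every small $\delta>0$ there are $b\in\mathbb R$ and $x^\delta\in E_b$ with
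\[
\dist(x^\delta,E)=\delta,\qquad|b|\le C\delta^{\kappa_n/2},\qquad g(x^\delta)\le C\delta^{\kappa_n}.
\]
In particular, no $\kappa<\kappa_n$ is admissible.
\end{theorem}
\begin{proof}
Let $k=\lceil n/2\rceil$. We assign pairs $(\tau_i,\varepsilon_i)$ to some of the logarithmic firms and call these firms \emph{active}. Firms $1$ and $2$ receive $(0,1)$ and $(0,-1)$. If $k\ge2$, another $2k-3$ firms receive the pairs $(\tau_0,-1)$, $(\tau_j^+,1)$ and $(\tau_j^-,-1)$ from Lemma \ref{dip}. This is possible because $2k-1\le n$. For an active firm and small $s\ge0$, put
\[
a_i=\tfrac34-\tau_i,\qquad x_i(s)=\tfrac14+\tfrac12(\tau_i+s)+\varepsilon_i\sigma(\tau_i+s).
\]
By \eqref{inv}, $\phi_i(x_i(s))=2+s$. The value $\tau=\frac1{12}$ corresponds to $z=\frac34$ and $z=\frac43$, so $0<x_i(s)<\frac7{12}$.

For all other firms put $x_i(s)=0$. Set $\alpha=2+\sum_ix_i(0)$ and give these other firms the linear cost coefficient $\alpha$. Zero is then always a best reply for them. Since $h_i''\ge-\frac{16}9$, we have $\partial^2f_i/\partial x_i^2\le-\frac29$ for all $i$. First-order conditions are thus sufficient, and $x^*:=x(0)$ belongs to $E$.

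Let
\[
R(s):=2+s-p(x(s))=s+\sum_i\big(x_i(s)-x_i(0)\big).
\]
The square roots of firms $1$ and $2$ cancel. Hence $R(s)=2s$ if $k=1$, and $R(s)=H(s)-H(0)$ if $k\ge2$. In both cases $R(s)=O(s^k)$.

Now let firm $1$ absorb this excess. Define $\hat x(s)$ from $x(s)$ by subtracting $R(s)$ from the first coordinate. Then $p(\hat x(s))=2+s$, so every firm except the first plays a best reply. The marginal profit of firm $1$ is
\[
b:=\phi_1(x_1(s))-\phi_1\big(x_1(s)-R(s)\big).
\]
Both arguments are within $O(\sqrt s)$ of $\frac14$, and $\phi_1'(\frac14)=0$. Therefore $b=O(s^{k+1/2})$. By strong concavity, $\hat x(s)\in E_b$ and $g(\hat x(s))\le\frac94b^2$.

Finally, $\|\hat x(s)-x^*\|\le C\sqrt s$, and the second coordinate shows that $\|\hat x(s)-x^*\|\ge c\sqrt s$. As $E$ is finite, this norm equals $\dist(\hat x(s),E)$ for small $s$. By continuity it takes every small positive value $\delta$. At the corresponding point $x^\delta=\hat x(s)$ we have $|b|\le C\delta^{2k+1}=C\delta^{\kappa_n/2}$.
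\end{proof}

\begin{remark}
The model has the functional form tested in \cite{MQ}, but its coefficients are chosen deliberately and lie outside the ranges sampled there. Theorem \ref{lower} describes the worst case and makes no claim about random data.
\end{remark}

\section{An Error Bound for Rational Marginal Costs}
For other costs the functions $\xi_i$ need not come from translates of one function. We bound the order of a branch by a Wronskian instead.

\begin{lemma}\label{wr}
In a rational model of degree $d$, every branch of finite order $k$ satisfies $k+1\le4(nd+1)^2$.
\end{lemma}
\begin{proof}
Choose a real $p_0$ in the domain of the branch, close to $p^*$. We may assume that, for each nonconstant $\phi_i$ with $i\le n$, the equation $\phi_i(t)=p$ has $\deg\phi_i$ distinct complex solutions holomorphic near $p_0$. Let $\mathcal B$ list all these solutions together with the functions $1$ and $p$. Their complex span $V$ contains $F$ and has dimension $r\le nd+2$. Let $W\not\equiv0$ be the Wronskian of a basis of $V$ chosen from $\mathcal B$.

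Analytic continuation along a loop permutes $\mathcal B$. Such continuations thus act on $V$ through a finite group and multiply $W$ by roots of unity. Some power of $W$ is then single-valued and algebraic, hence rational. Consequently the order $\ord_qW$ is well defined for each $q\in\mathbb C$, and the sum of these orders is the growth exponent of $W$ at infinity. At infinity the Puiseux series of every member of $\mathcal B$ has exponents at most $1$. Expanding the determinant gives
\begin{equation}\label{sum}
\sum_{q\in\mathbb C}\ord_qW\le r-\frac{r(r-1)}2 .
\end{equation}

Continue $\mathcal B$ towards a finite point $q$, and let $m_q$ be the number of its members that are not holomorphic at $q$. Such a member tends to a critical point of its $\phi_i$ or to $t=\infty$. A critical point of local degree $\mu\ge2$ accounts for $\mu\le2(\mu-1)$ members. By the Riemann-Hurwitz formula, the numbers $\mu-1$ for one $\phi_i$ sum to at most $2d-2$. The point $t=\infty$, if it is not critical, accounts for at most one more member. Thus $\sum_qm_q\le n(4d-3)$.

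Every member of $\mathcal B$ has order at least $-1$ at $q$, so all entries in its column of the Wronskian have order at least $-r$. Holomorphic columns have entries of nonnegative order. Hence $\ord_qW\ge-rm_q$.

At $q=p^*$ we continue along the real segment from $p_0$ and exchange one basis element for $F$. This multiplies $W$ by a nonzero constant and gives
\[
\ord_{p^*}W\ge k-(r-1)-rm_{p^*}.
\]
Insert these bounds in \eqref{sum}. Since $2r-1-r(r-1)/2\le2$ for integers $r$, we get $k\le rn(4d-3)+2\le4nd(nd+2)+2$.
\end{proof}

\begin{theorem}\label{rat}
In every rational model of degree $d$ with at most $n\ge1$ nonaffine costs, the exponent $8d(nd+1)^2$ is admissible. The set $E$ need not be finite, and the profits need not be concave.
\end{theorem}
\begin{proof}
This number is at least $2d^2(d+1)\ge2d$. By Lemma \ref{wr} and $\nu\le d$, it is also at least $2\nu(k+1)$ for every branch of finite order. Lemma \ref{red} applies.
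\end{proof}

These proofs use the fact that the firms interact through a single price. For comparison, consider the Bertrand model of \cite{BP,MQ}. There firm $i$ chooses a price $p_i$ in an interval, sells a quantity $q_i$ that is affine in all prices, and earns $p_iq_i-h_i(q_i)$. Its gap function is again the sum of the firms' largest gains from deviation. The following example realizes the classical chain of repeated squarings (see \cite{Ko}) in this model.

\begin{proposition}
For every $n\ge1$ there is a Bertrand model with $n$ logarithmic costs and one concave quadratic cost in which every admissible exponent is at least $2^n$.
\end{proposition}
\begin{proof}
Index the firms by $0,\dots,n$ modulo $n+1$. Let $p_i=\frac54+v_i$ with $|v_i|\le\frac18$, and take
\[
q_i=\tfrac14-v_i+\tfrac12v_{i-1},\qquad h_0(q)=\tfrac32q-q^2,\qquad h_i(q)=\ln\big(1+\tfrac43q\big)\quad(i\ge1).
\]
All demands lie in $[\frac1{16},\frac7{16}]$, where the costs are increasing. For $i\ge1$ the profit is strongly concave in $p_i$, with derivative
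\[
\frac{(q_i-1/4)^2}{q_i+3/4}-v_i .
\]
The profit of firm $0$ is affine in $p_0$, with slope $-v_n/2$. So $v=0$ is an equilibrium.

By the implicit function theorem, the points near $0$ at which firms $1,\dots,n$ play best replies form a curve parametrized by $v_0$. On it $v_i=\frac14v_{i-1}^2+O(|v_{i-1}|^3)$ for $i\ge1$, so $v_n$ has exact order $2^n$ in $v_0$. An equilibrium near $0$ must lie on this curve and have $v_n=0$. Thus $0$ is isolated, and along the curve the distance to the equilibrium set is at least $|v_0|$. The gap there is at most $|v_n|/8=O(|v_0|^{2^n})$.
\end{proof}

By Theorem \ref{rat}, a Cournot model with the same $n+1$ costs admits the exponent $16(2n+3)^2$.

\section{Lower Bounds for Approximation and Descent}
Divide each $D_i$ into intervals of length at most $\eta$, and replace $h_i$ on each interval by its convex envelope, which is its chord. We call the result an \emph{envelope model of mesh $\eta$}. This is the type of approximation used in \cite{MQ}.

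\begin{corollary}\label{mesh}
In a logarithmic model with $n\ge2$, every equilibrium of every envelope model of mesh $\eta$ lies within $C\eta^{2/\kappa_n}$ of $E$. For the model of Theorem \ref{lower} and every small $\eta$, some envelope model of mesh $\eta$ has an equilibrium at distance at least $c\eta^{2/\kappa_n}$ from $E$.
\end{corollary}
\begin{proof}
The chords differ from the costs by $O(\eta^2)$. So $g=O(\eta^2)$ at every equilibrium of the envelope model, and Theorem \ref{upper} gives the first claim.

For the second, take $x^\delta$ and $b$ from Theorem \ref{lower} and fix an active firm $i$. Put $z_i=x_i^\delta+\frac34$, and let $b_i=b$ if $i=1$ and $b_i=0$ otherwise. In the variable $z=y+\frac34\in[\frac34,\frac74]$, the loss $-f_i(x^\delta[y])$ equals, up to a constant,
\[
z^2-Bz+\ln z,\qquad B:=2z_i+1/z_i+b_i .
\]
Define $\zeta_0$ by $1/\zeta_0=1/z_i+b_i$, and let
\[
\zeta_j=\zeta_0e^{j\eta/2},\qquad\ell(z)=\min_{j\in\mathbb Z}\big(\ln\zeta_j+z/\zeta_j\big).
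\]
The minimum is attained at a $\zeta_j$ adjacent to $z$, and $\ell(e^{\eta/2}z)=\ell(z)+\eta/2$. Hence the breakpoints of $\ell$ form a geometric progression on which $\ell-\ln$ is constant. Up to a constant, $\ell$ is therefore the chord interpolant of $\ln$ on this progression. For small $\eta$ its mesh in $[\frac34,\frac74]$ is at most $\eta$.

We claim that $z_i$ minimizes $z^2-Bz+\ell(z)$ on $[\frac34,\frac74]$ when $\eta\ge C|b|$. Only indices with $\zeta_j\in[0.72,2]$ matter. The $j$th quadratic has minimum $M(\zeta_j)$ over $\mathbb R$, where
\[
M(v)=\ln v-\tfrac14(B-1/v)^2,\qquad M'(v)=\frac{2v+1/v-B}{2v^2}.
\]
For $j=0$ this minimum is attained at $z_i$. On $[0.72,2]$ the numerator of $M'$ has derivative bounded below by a positive constant, and at $\zeta_0$ it equals $2(\zeta_0-z_i)=O(|b|)$. Integration gives
\[
M(v)-M(\zeta_0)\ge c(v-\zeta_0)^2-C|b|\,|v-\zeta_0|.
\]
Since $|\zeta_j-\zeta_0|\ge c\eta$ for $j\ne0$, the claim follows.

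Adding the endpoints of $D_i$ as nodes can only raise the interpolant, and only on the two end intervals. These do not contain $x_i^\delta$ when $\eta$ and $\delta$ are small, so $x_i^\delta$ remains a best reply. For inactive firms, zero is a best reply under any partition. Thus $x^\delta$ is an equilibrium of an envelope model of mesh $\eta$ whenever $\eta\ge C\delta^{\kappa_n/2}$. It remains to take $\delta=c\eta^{2/\kappa_n}$.
\end{proof}

We turn to other gap functions for the model of Theorem \ref{lower}. Let $G\ge0$ be a function on $D$ with zero set $E$. We say that $G$ \emph{depends smoothly on the data} if $G=G(\cdot,0)$ for a family $G(\cdot,b)\ge0$ with zero sets $E_b$, defined for small $|b|$, such that $\partial G/\partial b$ exists and is Lipschitz in $b$ uniformly in $x$. For this model, examples are $g$ itself and Fukushima's regularized gap function \cite{Fu} of the first-order conditions.

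A sequence $(x^j)$ in $D$ has \emph{sufficient decrease} with constant $\vartheta>0$ if
\begin{equation}\label{dec}
G(x^{j+1})\le G(x^j)-\vartheta\|x^{j+1}-x^j\|^2\qquad\forall j.
\end{equation}
This is the usual descent inequality of the projected gradient method with Armijo's rule and bounded steps. It also holds for the proximal point method with bounded steps, and for DCA when one of the two components is strongly convex \cite{PL}.

\begin{corollary}\label{desc}
In the model of Theorem \ref{lower}, let $G$ depend smoothly on the data.
\begin{itemize}
\item[(i)] The bound $\dist(x,E)^\kappa\le CG(x)$ on $D$ fails for every $\kappa<\kappa_n$ and every $C$.
\item[(ii)] For every small $\delta$ there is a starting point from which every sequence satisfying \eqref{dec} needs at least $c\,\vartheta\,\delta^{-4\lceil n/2\rceil}$ steps to come within $\delta$ of $E$. Here $c>0$ depends only on the model and on $G$.
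\end{itemize}
\end{corollary}
\begin{proof}
The nonnegative function $G(x^\delta,\cdot)$ vanishes at the number $b$ of Theorem \ref{lower}, so its derivative vanishes there too. Hence $G(x^\delta)\le Cb^2\le C\delta^{\kappa_n}$, which proves (i).

For (ii), start at the point $x^{2\delta}$. If the $K$th iterate is within $\delta$ of $E$, then the Cauchy-Schwarz inequality and \eqref{dec} give
\[
\delta^2\le K\sum_{j<K}\|x^{j+1}-x^j\|^2\le\frac K\vartheta\,G(x^{2\delta})\le\frac{CK}\vartheta\,\delta^{\kappa_n}.
\]
Since $\kappa_n-2=4\lceil n/2\rceil$, the assertion follows.
\end{proof}

\begin{remark}
The partitions in Corollary \ref{mesh} and the starting points in Corollary \ref{desc} are worst-case choices. We do not claim that the bisection rule of \cite{MQ} generates those partitions. Corollary \ref{desc} measures accuracy by the distance to $E$, and it does not cover methods that violate \eqref{dec}, as Newton-type methods may.
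\end{remark}

\section{Conclusion}
For Nash-Cournot models with $n\ge2$ logarithmic costs, the stopping rule $g(x)\le\epsilon$ locates an equilibrium to within $O(\epsilon^{1/(4\lceil n/2\rceil+2)})$, and no better exponent holds for the whole class. Changing to another gap function that depends smoothly on the data does not improve the exponent. For methods with sufficient decrease, and accuracy measured in outputs, this limits what the differentiable gap function sought in \cite{MQ} could achieve. For rational models of any fixed degree $d\ge2$, the worst-case exponent lies between $2n+2$ and $8d(nd+1)^2$. We leave open whether it is always linear in $n$.

\end{document}
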